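\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S^2}
\newcommand{\Ball}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\df}{\mathfrak d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Sh}{Sh}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
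\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\Range}{Range}

\title[The capacity of spherical ESPRIT and MUSIC]{The Capacity of Spherical ESPRIT and MUSIC\\ for Random Point Clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine, with the leading constant, how many random point targets can be located stably from far-field snapshots at one large wavenumber $\kappa$. Let $s\sim\alpha\kappa^2$ points be drawn from a bounded density in the unit ball, conditioned to lie a large fixed number of wavelengths apart. The aperture is any set of directions of positive measure. Let $\alpha_*$ be the infimum, over all regions, of the normalized shadow area of the region divided by its probability.

If $\alpha<\alpha_*$, then with high probability the spherical Fourier atoms have frame bounds independent of $\kappa$, and MUSIC locates every target to within $O(\eps/\kappa)$ under any subspace error $\eps$ below a fixed constant. If $\alpha>\alpha_*$, no estimator is stable for snapshots with unknown well-conditioned coefficients. The linear system of generator ESPRIT loses its uniform conditioning earlier, exactly at $\frac23\alpha_*$. For the uniform density and the full aperture, the thresholds are $s=\kappa^2$ and $s=\frac23\kappa^2$; the known guarantee for arbitrary clouds requires $s=O(\kappa)$. We also find the limiting spectrum of the sinc random matrix and the mass of its atom at zero. This proves a condensation of eigenvalues predicted for atomic clouds.
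\end{abstract}
\maketitle

\tableofcontents

\section{Introduction}

A far-field pattern at one wavenumber is a function of two angles, whereas the targets that produce it may fill a volume. The number of recoverable targets is therefore limited, even when they are many wavelengths apart. We find this limit for random clouds and decide which subspace methods attain it.

Let $\Ball_r$ be the closed ball of radius $r$ about the origin of $\R^3$, and let $\mu$ be normalized surface measure on $\Sph$. Fix a Borel aperture $\Gamma\subset\Sph$ with $\mu(\Gamma)>0$. For a cloud $X=(x_1,\ldots,x_s)$ in $\Ball_1$, with minimum separation $\delta_X$, put
\begin{equation}
 \varphi_x(\omega)=e^{i\kappa\omega\cdot x},\qquad
 \Phi_Xc=\sum_jc_j\varphi_{x_j}\in L^2(\Gamma,\mu),\qquad
 U_X=\Range\Phi_X.
\end{equation}
MUSIC searches for the zeros of $y\mapsto\dist(\varphi_y,U_X)$. The generator ESPRIT of Fannjiang \cite{F} replaces the search by a linear system. If $Q=\Phi_XS$ is a basis of $U_X$, the matrices $\Psi_r=S^{-1}\diag(x_{j,r})S$ have joint spectrum $X$, and their stack $\Psi$ solves
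\begin{equation}\label{eq:generator}
 \cL Q=\kappa\cB_Q\Psi,\qquad
 \cL=-i\omega\times\nabla_{\Sph},\qquad
 \cB_Q(v_1,v_2,v_3)=\omega\times\sum_{r=1}^3e_rQv_r.
\end{equation}
The conditioning of this system is governed by the tangential synthesis
\begin{equation}
 \cT_Xb=P_\omega\sum_jb_j\varphi_{x_j},\qquad
 b_j\in\C^3,\qquad P_\omega=I-\omega\omega^T.
\end{equation}

Fix a bounded Borel probability density $\rho$ that vanishes outside $\Ball_1$, and write $\rho(E)=\int_E\rho$. Our random cloud has the law $\Prob_{s,\delta}$ of $s$ independent points of density $\rho$, conditioned on $\delta_X\ge\delta$. For uniform $\rho$, this is the uniform distribution on all $\delta$-separated clouds.

The answer is expressed through rays. A ray $\ell=(\omega,p)$ is a line $p+\R\omega$ with $\omega\in\Gamma$ and $p\in\omega^\perp$. We give rays the measure $d\ell=\pi^{-1}d\mu(\omega)\,dp$. The \emph{shadow} of a Borel set $E$ consists of the rays that meet $E$ in positive length, and $\Sh(E)$ denotes its measure. At full aperture, $\Sh(\Ball_r)=r^2$. Define the \emph{capacity} and the \emph{deficit} by
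\begin{equation}\label{eq:capacity}
 \alpha_*=\inf_{\rho(E)>0}\frac{\Sh(E)}{\rho(E)},\qquad
 \df(\alpha)=\sup_E\Bigl(\rho(E)-\frac{\Sh(E)}{\alpha}\Bigr).
\end{equation}
Thus $\df(\alpha)>0$ exactly when $\alpha>\alpha_*$.

A region $E$ radiates about $\kappa^2\Sh(E)$ independent patterns and contains about $s\rho(E)$ targets. One expects instability when the second number exceeds the first for some $E$. The main result is that, for random separated clouds, there is no other obstruction. For $\cT_X$, each target carries three unknowns and each ray carries two components, and the threshold is multiplied by exactly $2/3$. Table~\ref{tab:scales} displays the simplest case.

\begin{table}[htbp]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Operator & Method & Uniformly conditioned & Exponentially ill conditioned\\
\midrule
$\Phi_X$ & MUSIC & $s\le(1-\eps)\kappa^2$ & $s\ge(1+\eps)\kappa^2$\\
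$\cT_X$ & Generator ESPRIT & $s\le(\frac23-\eps)\kappa^2$ & $s\ge(\frac23+\eps)\kappa^2$\\
Circle restriction & Paired-circle ESPRIT & not studied here & $s\ge(2+\eps)\kappa$\\
\bottomrule
\end{tabular}
\medskip
\caption{The unit ball at full aperture. The third column holds with high probability for uniform separated clouds (Theorem~\ref{thm:frame}). The fourth holds for every cloud (Remark~\ref{rem:count}).}
\label{tab:scales}
\end{table}

\section{Related literature and contributions}

Fannjiang \cite{F} proves that $\cT_X$ is injective for distinct points and bounds its singular values by a coherence row sum. On a partial aperture, that paper obtains injectivity without a conditioning bound. Fannjiang and Nguyen \cite{FN} prove frame bounds and the MUSIC error $O(\eps/\kappa)$ at full aperture for every cloud with $\kappa\delta_X\gtrsim s^{2/3}$. In the unit ball this forces $s\lesssim\kappa$. They also show that, for arbitrary clouds, the lower frame bound needs $\kappa\delta_X\gtrsim s^{1/6}$ and the upper frame bound needs $\kappa\delta_X\gtrsim s^{1/3}$.

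The count of radiated patterns is familiar in antenna theory. Bucci and Franceschetti \cite{BF} study the degrees of freedom of scattered fields, and Gustafsson \cite{G} expresses their number through the mean shadow area. Like Landau's density conditions \cite{L}, such counts give necessary conditions for stable interpolation. The main work below concerns sufficiency.

At full aperture, $\Phi_X^*\Phi_X$ is the sinc matrix $[\sinc(\kappa|x_j-x_k|)]$, whose eigenvalues are the collective decay rates of an atomic cloud. Skipetrov and Goetschy \cite{SG} approximate its spectrum by a Marchenko--Pastur law. For Gaussian clouds with $s/\kappa^2$ fixed, Viggiano et al.\ \cite{V} predict, with numerical evidence, a critical ratio above which a positive fraction of the eigenvalues condenses at zero. Angelone et al.\ \cite{ACFV} treat rigorously the different regime $s\to\infty$ with $\kappa$ fixed.

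Our proof inserts one column at a time and moves a barrier, following Batson, Spielman, and Srivastava \cite{BSS} and Srivastava and Vershynin \cite{SV}. Here the barrier is an operator, and it is moved so that the resolvent is nearly a martingale. This is a discrete relative of the method of random characteristics \cite{vSW}. The self-consistent equation is a continuum analogue of the deterministic equivalents for variance profiles \cite{HLN}. Its solvability criterion parallels the role of Hall's condition in matrix scaling \cite{LSW}. An atom depends on only three random parameters, so the usual concentration of quadratic forms is unavailable. The Stein--Tomas inequality takes its place.

\subsection{Contributions of this paper}

In (i)--(iii), $\kappa$ is large, $s\sim\alpha\kappa^2$, and $X$ has law $\Prob_{s,\delta}$, where $\kappa\delta$ exceeds a large constant and $s\delta^3\to0$.

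\begin{enumerate}[leftmargin=*,label=\textup{(\roman*)}]
\item \textbf{Uniform frame bounds.}
With high probability, $\Phi_X$ has singular values bounded above and below if $\alpha<\alpha_*$, and so does $\cT_X$ if $\alpha<\frac23\alpha_*$. Both thresholds are sharp (Theorems~\ref{thm:frame} and \ref{thm:law}).

\item \textbf{The capacity of generator ESPRIT.}
For an orthonormal basis $Q$, the system \eqref{eq:generator} is uniformly conditioned when $\alpha<\frac23\alpha_*$. It degenerates when $\frac23\alpha_*<\alpha<\alpha_*$ (Theorem~\ref{thm:esprit}).

\item \textbf{The capacity of the inverse problem.}
MUSIC has error $O(\eps/\kappa)$ at small fixed noise levels when $\alpha<\alpha_*$. When $\alpha>\alpha_*$, every estimator that uses snapshots with unknown coefficients fails at a vanishing adversarial noise level (Theorems~\ref{thm:music} and \ref{thm:converse}).

\item \textbf{The limiting spectrum.}
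For every $\alpha$, and also for independent points, the Gram matrices have deterministic limiting spectral laws. Their masses at zero are $\df(\alpha)$ and $\df(3\alpha/2)$, respectively (Theorem~\ref{thm:law}). For Gaussian clouds, condensation in the sinc matrix begins at $\alpha\approx4.67$ (Corollary~\ref{cor:gauss}).
\end{enumerate}

\subsection{Organization.}
Section~\ref{sec:ray} solves the deterministic equation, and Section~\ref{sec:martingale} contains the probabilistic argument. Section~\ref{sec:spectrum} combines them to describe the spectrum. Section~\ref{sec:recovery} treats recovery, and Section~\ref{sec:outlook} records what remains open. The appendix proves a high-frequency lemma.

\section{Shadows and the ray equation}\label{sec:ray}

We treat $\Phi_X$ and $\cT_X$ together. Let $(m,n,\Theta)$ be $(1,1,1)$ in the first case and $(3,2,P_\omega)$ in the second. Thus $\Theta(\omega)$ is a projection of rank $n$ on $\C^m$. Put $\gamma=n/m$ and
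\[
 a_x:\C^m\to L^2(\Gamma;\C^m),\quad a_xb=\varphi_x\Theta b,
 \qquad V_X=[a_{x_1}\ \cdots\ a_{x_s}].
\]
Then $V_X$ is $\Phi_X$ or $\cT_X$. We have $\|a_x\|\le1$ and $\|a_x-a_y\|\le\kappa|x-y|$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_p$ is the Schatten norm. The Agmon--H\"ormander estimate \cite{AH} and the Stein--Tomas inequality \cite{St}, after scaling, read
\begin{equation}\label{eq:extension}
 \int_{\Ball_4}|a_x^*g|^2dx\le C\kappa^{-2}\|g\|^2,\qquad
 \int_{\R^3}|a_x^*g|^4dx\le C\kappa^{-3}\|g\|^4.
\end{equation}

Let $\cI f(\ell)=\pi\int_\R f(p+r\omega)\,dr$, and write $(x,\omega)$ for the ray through $x$ in direction $\omega$. For $f,g\ge0$, Fubini's theorem and polar coordinates give
\begin{equation}\label{eq:duality}
 \int g\,\cI f\,d\ell=\int f(x)\int_\Gamma g(x,\omega)\,d\mu\,dx,\qquad
 \int_\Gamma\cI f(x,\omega)\,d\mu\le\frac12\int\frac{f(y)}{|x-y|^2}\,dy.
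\end{equation}
In particular,
\begin{equation}\label{eq:iso}
 \|\cI1_E\|_{L^2(d\ell)}\le C|E|^{2/3}.
\end{equation}
Since $|E|=\int\cI1_E\,d\ell$, the Cauchy--Schwarz inequality gives $\Sh(E)\ge c|E|^{2/3}$. Hence $0<\alpha_*<\infty$.

For a bounded Borel field $F\succeq0$ of $m\times m$ matrices that vanishes outside $\Ball_1$, define
\begin{gather*}
 \Op(F)=\kappa^2\int a_xF(x)a_x^*\,dx,\qquad Y_F=\Theta(\cI F)\Theta,\\
 K_F(x)=\int_\Gamma\Theta\bigl(I+Y_F(x,\omega)\bigr)^{-1}\Theta\,d\mu.
\end{gather*}
By \eqref{eq:extension}, $\|\Op(F)\|\le C\|F\|_\infty$. At high frequency, $\Op(F)$ acts on each ray as multiplication by $Y_F$. We need the following consequence, proved in Appendix~\ref{app:symbol}.

\begin{lemma}\label{lem:symbol}
Let $B=I+\Op(F)$ and $\lambda>0$. There are $L\ge1$ and $\kappa_0$ such that, for $\kappa\ge\kappa_0$ and $x,y\in\Ball_2$,
\[
 \|a_x^*B^{-1}a_x-K_F(x)\|\le\lambda,\qquad
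 \|a_x^*B^{-1}a_y\|\le\lambda\quad\text{if }\kappa|x-y|\ge L/2.
\]
\end{lemma}

For $\alpha>0$ and $\tau\ge0$, the \emph{ray equation} for a positive definite matrix field $W$ is
\begin{equation}\label{eq:ray}
 W(x)^{-1}=\tau I+K_{\alpha\rho W}(x),\qquad x\in\R^3.
\end{equation}
The map $W\mapsto(\tau I+K_{\alpha\rho W})^{-1}$ preserves the matrix order. For $\tau>0$ its values are at most $\tau^{-1}I$. Its iterates, started at zero, therefore increase to a solution $W_\tau$, and $W_\tau$ increases as $\tau$ decreases.

\begin{proposition}\label{prop:ray}
For every $\alpha>0$,
\begin{equation}\label{eq:atom}
 \lim_{\tau\downarrow0}\frac\tau m\int\rho\,\tr W_\tau=\df(\alpha/\gamma).
\end{equation}
If $\alpha<\gamma\alpha_*$, then \eqref{eq:ray} has a bounded solution with $\tau=0$.
\end{proposition}

\begin{proof}
Let $0\preceq W'\preceq W_\tau$, and put $Y=Y_{\alpha\rho W_\tau}$ and $Y'=Y_{\alpha\rho W'}$. Multiply \eqref{eq:ray} by $\rho W'$, take the trace, and integrate. By \eqref{eq:duality},
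\begin{equation}\label{eq:balance}
 \int\rho\,\tr(W'W_\tau^{-1})
 =\tau\int\rho\,\tr W'+\frac1\alpha\int\tr\bigl[Y'(I+Y)^{-1}\bigr]d\ell.
\end{equation}
For $W'=1_EW_\tau$, the last integrand is at most $n$ and vanishes off the shadow of $E$. Hence $\tau\int\rho\tr W_\tau\ge m\rho(E)-n\Sh(E)/\alpha$. This is the lower bound in \eqref{eq:atom}.

For the upper bound, order eigenvalues decreasingly. Let $E_i$ be the set where $\rho>0$ and $\lambda_i(W_\tau)\to\infty$ as $\tau\downarrow0$. We claim that, for $i\le n$,
\begin{equation}\label{eq:blowup}
 \lambda_i(Y)\to\infty\quad\text{on almost every ray in the shadow of }E_i.
\end{equation}
For an increasing family of positive semidefinite matrices, the number of bounded eigenvalues equals the dimension of the subspace on which the quadratic forms stay bounded. This follows from the min--max principle and compactness of the Grassmannian. Let $\mathcal K(x)$ be that subspace for $W_\tau(x)$. If $x\in E_i$, then $\dim\mathcal K(x)\le m-i$. Therefore
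\[
 \dim\bigl(\mathcal K(x)\cap\Range\Theta(\omega)\bigr)\le n-i
\]
for almost every $\omega$, because a nonzero vector of $\C^3$ is annihilated by only a null set of directions. If $v\in\Range\Theta(\omega)$ and $v^*Yv$ stays bounded on a ray, monotone convergence gives $v\in\mathcal K(x)$ at almost every point of the ray where $\rho>0$. Fubini's theorem now proves \eqref{eq:blowup}.

Fix $u\ge1$ and take $W'=W_\tau1_{(u,\infty)}(W_\tau)$. With $C_0=2\pi\alpha\|\rho\|_\infty$ we have $Y\preceq Y'+C_0uI$, so
\begin{equation}\label{eq:saturation}
 \tr\bigl[Y'(I+Y)^{-1}\bigr]\ge\sum_{i\le n}\frac{\lambda_i(Y')}{1+C_0u+\lambda_i(Y')},
 \qquad \lambda_i(Y')\ge\lambda_i(Y)-C_0u.
\end{equation}
The left side of \eqref{eq:balance} is now $\sum_i\rho\{\lambda_i(W_\tau)>u\}$, and $\tr W_\tau\le\tr W'+mu$. Let $\tau\downarrow0$, using Fatou's lemma, and then let $u\to\infty$. Since the sets $E_i$ decrease,
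\begin{equation}\label{eq:hall}
 0\le\limsup_{\tau\downarrow0}\tau\int\rho\tr W_\tau
 \le\sum_{i\le m}\rho(E_i)-\sum_{i\le n}\frac{\Sh(E_i)}\alpha
 \le\sum_{i\le n}\Bigl(\frac{\rho(E_i)}\gamma-\frac{\Sh(E_i)}\alpha\Bigr).
\end{equation}
The last sum is at most $m\,\df(\alpha/\gamma)$. This proves \eqref{eq:atom}.

Now suppose $\alpha<\gamma\alpha_*$. Then \eqref{eq:hall} forces $\rho(E_1)=0$. Put $w=\lambda_1(W_\tau)$ and $F_u=\{\rho>0,\ w>u\}$. It follows that $|F_u|\to0$ as $u\to\infty$, uniformly in $\tau$. Choose $c_0>0$ such that $\int_{\Gamma'}\Theta\,d\mu\succeq c_0I$ whenever $\mu(\Gamma')\ge\mu(\Gamma)/2$. By \eqref{eq:ray},
\begin{equation}\label{eq:half}
 \|Y(x,\omega)\|\le v\ \text{on at least half of }\Gamma
 \quad\Longrightarrow\quad w(x)\le(1+v)/c_0.
\end{equation}
Let $\mathcal R_u$ be the set of rays with $\|Y\|>1+2C_0u$. On this set the trace in \eqref{eq:saturation} is at least $1/2$, so \eqref{eq:balance} gives $|\mathcal R_u|\le2\alpha m\rho(F_u)$. Put $\beta=(2+2C_0)/c_0$. By \eqref{eq:half}, at least half of the rays through each point of $F_{\beta u}$ belong to $\mathcal R_u$. Thus \eqref{eq:duality} and \eqref{eq:iso} give
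\[
 \tfrac12\mu(\Gamma)|F_{\beta u}|\le\int_{\mathcal R_u}\cI1_{F_{\beta u}}\,d\ell
 \le C|F_u|^{1/2}|F_{\beta u}|^{2/3}.
\]
Hence $|F_{\beta u}|\le C|F_u|^{3/2}$. Iteration from a large $u_0$ yields $|F_{\beta^ju_0}|\le C2^{-(3/2)^j}$, so $\rho w$ is bounded in $L^4$, uniformly in $\tau$. By \eqref{eq:duality} and H\"older's inequality, $\int_\Gamma\|Y(x,\omega)\|\,d\mu\le C$ for every $x$. Markov's inequality and \eqref{eq:half} give $w\le C$ everywhere. The increasing limit of $W_\tau$ is the required solution.
\end{proof}

\begin{corollary}\label{cor:radial}
If $\Gamma=\Sph$ and $\rho$ is radial, then
\[
 \df(\alpha)=\max_{r\ge0}\bigl(\rho(\Ball_r)-r^2/\alpha\bigr),\qquad
 \alpha_*=\inf_{r>0}r^2/\rho(\Ball_r).
\]
In particular, the uniform density on $\Ball_1$ has $\alpha_*=1$.
\end{corollary}

\begin{proof}
Take $m=1$. The iteration defining $W_\tau$ preserves radial symmetry, so $E_1$ is radial. By \eqref{eq:atom} and \eqref{eq:hall}, $E_1$ attains the supremum in \eqref{eq:capacity}. If $r$ is its essential outer radius, then $\Sh(E_1)=r^2$ and $\rho(E_1)\le\rho(\Ball_r)$.
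\end{proof}

\begin{remark}
Opposite directions cast the same shadow, so a hemisphere has exactly half the capacity of the sphere. The critical region need not be the whole support. At full aperture, a convex body has $\Sh(E)=\operatorname{area}(\partial E)/4\pi$ by Cauchy's formula. Cutting a corner of size $h$ from a cube removes area of order $h^2$ and volume of order $h^3$. A uniformly filled cube therefore saturates strictly before its degrees of freedom are exhausted.
\end{remark}

\section{A resolvent martingale}\label{sec:martingale}

Let $z_1,\ldots,z_s$ be adapted to a filtration $(\mathcal F_k)$, and write $\E_k=\E(\,\cdot\mid\mathcal F_k)$. Each $z_k$ is either a point of $\Ball_1$ or is omitted. We call the sequence \emph{$(\alpha,L)$-admissible} if its points are at least $L/\kappa$ apart and the conditional law of $z_{k+1}$ has a density $\rho_k$ on $\Ball_1$ with
\[
 \rho_k\le\theta\rho,\qquad 1\le\theta\le2,\qquad \theta s\le\alpha\kappa^2.
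\]
Let $V_k$ be the synthesis operator of the points present at time $k$. Let $\Omega_k$ consist of the points of $\Ball_2$ at distance at least $L/\kappa$ from all of them. We may take $\rho_k=0$ off $\Omega_k$.

Given an operator $B_0$ and a real number $t\ne0$, define recursively
\begin{equation}\label{eq:recursion}
\begin{aligned}
 R_k&=(B_k-t^{-1}V_kV_k^*)^{-1},&\qquad D_k(z)&=a_z^*R_ka_z-tI,\\
 A_k&=\int a_zD_k(z)^{-1}a_z^*\rho_k(z)\,dz,& B_{k+1}&=B_k-A_k.
\end{aligned}
\end{equation}
The change in the barrier $B_k$ cancels, to first order, the expected effect of the next point on $R_k$. We use three initial conditions.
\begin{enumerate}[leftmargin=*,label=\textup{(\Alph*)}]
\item $B_0=I+\Op(\alpha\rho W)$, where $W$ is a bounded solution of \eqref{eq:ray} with $\tau=0$, and $t>0$ is a sufficiently small constant.
\item $B_0=I+\Op(\alpha\rho W)$, where $W=W_\tau$ with $\tau>0$, and $t=-\tau$.
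\item $B_0=I$, and $t$ is a sufficiently large constant.
\end{enumerate}
They will give the lower frame bound, the limiting spectrum, and the upper frame bound, respectively.

\begin{proposition}\label{prop:martingale}
In each case, for all $\eta,q>0$ there are $L\ge1$ and $\kappa_0$ with the following property. For $\kappa\ge\kappa_0$ and every $(\alpha,L)$-admissible sequence, with probability at least $1-\kappa^{-q}$ the recursion is defined up to time $s$, and for all $k\le s$:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\frac12I\preceq B_k\preceq CI$;
\item $\|a_x^*(R_k-R_0)a_y\|\le\eta$ for all $x,y\in\Omega_k$;
\item on $\Omega_k$, $D_k\succ0$ in cases \textup{(A)} and \textup{(B)}, and $D_k\prec0$ in case \textup{(C)};
\item on $\Omega_k$, $\|D_k-W^{-1}\|\le\eta$ in case \textup{(B)}.
\end{enumerate}
The constants $t$ and $C$ do not depend on $\eta$ or $q$.
\end{proposition}

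We use two martingale inequalities. Freedman's inequality \cite{Fr} implies that a real martingale started at zero, with increments bounded by $b$ and total conditional variance at most $v$, satisfies
\begin{equation}\label{eq:freedman}
 \Prob\bigl(\max_k|M_k|\ge u\bigr)\le2\bigl(ev/(ub)\bigr)^{u/b}.
\end{equation}
The noncommutative Burkholder inequality of Junge and Xu \cite{JX} states that self-adjoint martingale differences $H_k$, with $\E_kH_k=0$, satisfy for $2\le p<\infty$
\begin{equation}\label{eq:burkholder}
 \E\Bigl\|\sum_kH_k\Bigr\|_p^p\le C_p\Bigl(\sum_k\E\|H_k\|_p^p
 +\E\Bigl\|\sum_k\E_kH_k^2\Bigr\|_{p/2}^{p/2}\Bigr).
\end{equation}
The constant does not depend on the dimension, so \eqref{eq:burkholder} extends to trace-class operators by compression.

\begin{proof}[Proof of Proposition~\ref{prop:martingale}]
\emph{Step 1: constants and a stopping time.}
Let $\Sigma=\Op(\rho I)$ and $C_1=1+12\sup_{\kappa\ge1}\|\Sigma\|$. Put $d=1/(2\|W\|_\infty)$ in cases (A) and (B), and $d=t/2$ in case (C). Define
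\[
 N_k=\exp\bigl(d^{-2}(1+C_1k\kappa^{-2})\bigr)-1,\qquad
 N=\exp\bigl(d^{-2}(1+C_1\alpha)\bigr)-1.
\]
Then $N_k\le N$ for $k\le s$. We require $tN\le1$. This is automatic in (B), and it holds for small $t$ in (A) and for large $t$ in (C). In (C) we also take $t\ge4$. Let $0<\lambda\le\frac13\min\{1,\eta\}$. In (A) and (B), take $t_+=\max\{t,0\}$ and $\lambda$ so small that
\[
 \epsilon:=(t_++3\lambda)\|W\|_\infty\le\bigl(4\sup_{\kappa\ge1}\|B_0\|\bigr)^{-1}.
\]
Now $t$ is fixed, but $\lambda$ may be decreased further. Choose $L$ by Lemma~\ref{lem:symbol}, and put $\Lambda=\kappa^{1/100}$. Constants $C$ below do not depend on $\lambda$ or $L$, and $\kappa$ is taken large last.

Write $z=z_{k+1}$, and define
\[
 J_k=R_ka_zD_k(z)^{-1}a_z^*R_k,\qquad
 M_k=\sum_{j<k}(\E_jJ_j-J_j),\qquad
 Z_k=t^{-2}R_kV_kV_k^*R_k.
\]
Terms containing $a_z$ are zero when $z$ is omitted. Note that
\begin{equation}\label{eq:identities}
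 \E_kJ_k=R_kA_kR_k,\qquad R_kB_kR_k=R_k+tZ_k.
\end{equation}
Let $\cN$ be a $\kappa^{-2}$-net of $\Ball_2$ with $O(\kappa^6)$ points. A net point is \emph{free} at time $k$ if its distance from $z_1,\ldots,z_k$ is at least $L/(2\kappa)$. Let $T$ be the first $k\le s$ at which one of the following fails, with $T=\infty$ if there is none:
\begin{align}
 \|M_k\|&\le\Lambda,\label{eq:S1}\\
 \|a_x^*M_ka_y\|&\le\lambda\quad\text{for all free }x,y\in\cN,\label{eq:S2}\\
 \|a_x^*Z_ka_x\|&\le N_k\quad\text{for all free }x\in\cN.\label{eq:S3}
\end{align}

\emph{Step 2: deterministic bounds before $T$.}
We prove by induction that, for $k<T$,
\begin{equation}\label{eq:induction}
 \tfrac12I\preceq B_k\preceq CI,\qquad \|R_k-R_0-M_k\|\le\kappa^{-1/2},
\end{equation}
and that the next step of the recursion is defined. Assume \eqref{eq:induction} up to time $k$. Then $\|R_k\|\le2\Lambda$, and $\|Z_k\|\le C\Lambda^2$ by \eqref{eq:identities}. For a free point $x$, the same identity and $tN\le1$ give
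\begin{equation}\label{eq:column}
 \|R_ka_x\|^2\le2\|a_x^*R_kB_kR_ka_x\|\le2(1+\lambda+o(1)+1)\le6.
\end{equation}
The net point nearest to any $z\in\Omega_k$ is free, and its atom differs from $a_z$ by at most $1/\kappa$. Let $K$ be the function $K_F$ associated with $B_0$. For $z\in\Omega_k$ and free $x$, Lemma~\ref{lem:symbol} gives
\begin{equation}\label{eq:local}
\begin{gathered}
 \|R_ka_z\|\le3,\qquad \|a_z^*Z_ka_z\|\le N_k+o(1),\qquad
 \|D_k(z)-K(z)+tI\|\le3\lambda,\\
 \|a_z^*R_ka_x\|\le3\lambda\quad\text{if }\kappa|z-x|\ge L/2.
\end{gathered}
\end{equation}

In (A) and (B), $K=W^{-1}-\tau I$, so $D_k\succeq(1-\epsilon)W^{-1}$. Admissibility gives
\[
 0\preceq\sum_{j\le k}A_j\preceq(1+2\epsilon)(B_0-I),
\]
and hence $\frac12I\preceq B_{k+1}\preceq B_0$. In (C), $D_k\preceq-dI$ and the barrier increases. In all cases,
\[
 \|D_k^{-1}\|\le1/d,\qquad \|J_k\|\le9/d,\qquad \|A_k\|\le C\kappa^{-2}.
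\]
This proves the first part of \eqref{eq:induction} at time $k+1$.

Drop the index $k$. By Woodbury's formula, $\widetilde R=R-J$ is the inverse of $B_k-t^{-1}V_{k+1}V_{k+1}^*$. Thus $R_{k+1}=\widetilde R(I-A\widetilde R)^{-1}$ exists, and
\begin{equation}\label{eq:onestep}
 R_{k+1}-R=(RAR-J)-JAR-RAJ+JAJ+O(\Lambda^3\kappa^{-4}).
\end{equation}
Suppose $k+1<T$. The operators $J_j$ are semidefinite with a common sign, so
\[
 \Bigl\|\sum_{j\le k}J_j^2\Bigr\|\le C\Bigl\|\sum_{j\le k}J_j\Bigr\|
 \le C\|M_{k+1}\|+C\sum_{j\le k}\|R_jA_jR_j\|\le C\Lambda^2.
\]
Hence $\|\sum J_jA_jJ_j\|\le C\Lambda^2\kappa^{-2}$, and the Cauchy--Schwarz inequality gives
\[
 \Bigl\|\sum_{j\le k}J_jA_jR_j\Bigr\|
 \le\Bigl\|\sum_{j\le k}J_j^2\Bigr\|^{1/2}\Bigl(\sum_{j\le k}\|A_jR_j\|^2\Bigr)^{1/2}
 \le C\Lambda^2\kappa^{-1}.
\]
Summing \eqref{eq:onestep} completes the induction. These estimates give (i)--(iv) on the event $T=\infty$. It remains to bound the probability of each way of stopping.

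\emph{Step 3: the operator norm.}
Fix $p\ge2$. For $j<T$ we have $\|J_j\|_p\le C$ and $\E_jJ_j^2\preceq C\kappa^{-2}R_j\Sigma R_j$. Since $\|\Sigma\|\le C$, $\tr\Sigma\le3\kappa^2$, and $\|R_j-M_j\|\le2$,
\[
 \|R_j\Sigma R_j\|_{p/2}^{p/2}=\|R_j\Sigma^{1/2}\|_p^p\le C_p(\|M_j\|_p^p+\kappa^2).
\]
Put $u_k=\E\|M_{k\wedge T}\|_p^p$. Apply \eqref{eq:burkholder}, followed by the triangle and H\"older inequalities, using $k\le\alpha\kappa^2$. The result is
\[
 u_k\le C_p\Bigl(\kappa^2+\kappa^{-2}\sum_{j<k}u_j\Bigr).
\]
Gronwall's inequality gives $u_s\le C_p\kappa^2$. Thus \eqref{eq:S1} fails at time $T$ with probability at most $C_p\kappa^{2-p/100}$.

\emph{Step 4: matrix elements at free points.}
Fix $x,y\in\cN$ and constants $b,u>0$. Consider $\mathcal F_{k+1}$-measurable $m\times m$ matrices $\xi_k$, defined while $k<T$ and $x,y$ are free. Suppose that
\begin{equation}\label{eq:xi}
 \|\xi_k\|\le C,\qquad \E_k\|\xi_k\|^2\le C\Lambda^4\kappa^{-3},\qquad
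 \|\xi_k\|\le b\ \text{ if $x,y$ are free at time }k+1.
\end{equation}
We claim that, outside an event of probability $O(\kappa^{-u/(20b)})$,
\begin{equation}\label{eq:concentration}
 \Bigl\|\sum_{j<k}(\xi_j-\E_j\xi_j)\Bigr\|\le u
 \quad\text{whenever $k\le\min\{T,s\}$ and $x,y$ are free at time $k$.}
\end{equation}
To see this, replace $\xi_j$ by zero unless $j<T$ and $x,y$ are free at time $j+1$. A point ceases to be free at a given step with conditional probability $O(L^3\kappa^{-3})$. The replacement therefore changes the sum in \eqref{eq:concentration} by $O(L^3/\kappa)$. The modified martingale has increments at most $2b$ and total conditional variance at most $\kappa^{-1/2}$. Apply \eqref{eq:freedman} at level $u/5$ to the real and imaginary parts of its entries. This proves the claim.

Take $\xi_k=a_x^*J_ka_y$. The Stein--Tomas inequality and \eqref{eq:column} give
\[
 \E_k\|\xi_k\|^2\le d^{-2}\bigl(\E_k\|a_z^*R_ka_x\|^4\;\E_k\|a_z^*R_ka_y\|^4\bigr)^{1/2}\le C\kappa^{-3}.
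\]
By \eqref{eq:local}, \eqref{eq:xi} holds with $b=9\lambda^2/d$. Choose $u=\lambda$ and sum over pairs of net points. Then \eqref{eq:S2} fails at time $T$ with probability $O(\kappa^{12-d/(180\lambda)})$.

\emph{Step 5: the operator $Z_k$.}
Let $x$ be free at time $k<T$, and put $\xi_k=a_x^*(Z_{k+1}-Z_k)a_x$. Drop the index $k$ again, and set
\[
 G=a_zD^{-1}a_z^*R,\qquad h=D^{-1}a_z^*Ra_x.
\]
We have $\widetilde R=R(I-G)$ and $a_z^*\widetilde R=-tD^{-1}a_z^*R$. Consequently
\[
 Z_{k+1}=(I-\widetilde RA)^{-1}\widetilde Z(I-A\widetilde R)^{-1},\qquad
 \widetilde Z=(I-G)^*Z(I-G)+Ra_zD^{-2}a_z^*R,
\]
where $\|\widetilde Z\|\le C\Lambda^2$. Expansion gives
\begin{equation}\label{eq:Zstep}
\begin{split}
 \xi_k={}&h^*(I+a_z^*Za_z)h-a_x^*Za_zh-h^*a_z^*Za_x\\
 &+a_x^*(\widetilde ZA\widetilde R+\widetilde RA\widetilde Z)a_x+O(\Lambda^4\kappa^{-4}).
\end{split}
\end{equation}
The second line is $O(\Lambda^3\kappa^{-2})$. Since $Z\succeq0$, we have $\|a_z^*Za_x\|\le N+o(1)$. Also $\|h\|\le C$, and $\|h\|\le3\lambda/d$ if $x$ remains free. The Stein--Tomas inequality gives
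\[
 \E_k\|h\|^4\le C\kappa^{-3},\qquad \E_k\|a_z^*Za_x\|^4\le C\Lambda^8\kappa^{-3}.
\]
Thus \eqref{eq:xi} holds with $y=x$ and $b=C\lambda$.

We next compute the drift. Because $\E_k(a_zh)=ARa_x$, the two negative terms in \eqref{eq:Zstep} have total mean $-a_x^*(ZAR+RAZ)a_x$. The first estimate in \eqref{eq:extension} gives
\[
 \E_k\|(\widetilde R-R)a_x\|\le C\kappa^{-1},\qquad
 \E_k\|(\widetilde Z-Z)a_x\|\le C\,\E_k\bigl(\Lambda^2\|h\|+\|a_z^*Za_x\|\bigr)\le C\Lambda^2\kappa^{-1}.
\]
The second line of \eqref{eq:Zstep} therefore has mean $a_x^*(ZAR+RAZ)a_x+O(\Lambda^3\kappa^{-3})$. The main terms cancel. Since $\E_ka_za_z^*\preceq2\kappa^{-2}\Sigma$, \eqref{eq:column} now yields
\[
 \E_k\xi_k\preceq\bigl(12\|\Sigma\|+o(1)\bigr)(1+N_k)d^{-2}\kappa^{-2}I\preceq(N_{k+1}-N_k)I.
\]
Use $Z_0=0$ and \eqref{eq:concentration} with $u=N_0$. It follows that \eqref{eq:S3} fails at time $T$ with probability $O(\kappa^{6-c/\lambda})$, where $c>0$ does not depend on $\lambda$.

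Finally, take $p$ large and $\lambda$ small. Then $\Prob(T\le s)\le\kappa^{-q}$ for large $\kappa$.
\end{proof}

\section{Frame bounds and the limiting spectrum}\label{sec:spectrum}

Suppose that $s\delta^3$ is small. Under $\Prob_{s,\delta}$, the law of one point given all the others is $\rho$, restricted to the complement of $s-1$ balls and renormalized. Its density is at most $\theta\rho$, where
\begin{equation}\label{eq:theta}
 \theta=\bigl(1-\tfrac{4\pi}3s\delta^3\|\rho\|_\infty\bigr)^{-1}.
\end{equation}
By averaging, the same bound holds given any subset of the other points.

\begin{theorem}\label{thm:frame}
Let $V_X=\Phi_X$ and $0<\alpha<\alpha_*$, or let $V_X=\cT_X$ and $0<\alpha<\frac23\alpha_*$. For every $q>0$ there are positive constants $c,C,L,\kappa_0$, depending only on $\rho,\Gamma,\alpha,q$, such that, if
\begin{equation}\label{eq:regime}
 \kappa\ge\kappa_0,\qquad s\le\alpha\kappa^2,\qquad L/\kappa\le\delta\le cs^{-1/3},
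\end{equation}
then
\[
 \Prob_{s,\delta}\bigl(c\le\sigma_{\min}(V_X)\le\sigma_{\max}(V_X)\le C\bigr)\ge1-\kappa^{-q}.
\]
\end{theorem}

\begin{proof}
Choose $\alpha<\alpha'<\gamma\alpha_*$. For small $c$, \eqref{eq:theta} shows that the cloud is $(\alpha',L)$-admissible. Proposition~\ref{prop:ray} supplies the solution needed in case (A). Apply Proposition~\ref{prop:martingale} in cases (A) and (C), with $q+1$ in place of $q$.

Woodbury's formula reads
\begin{equation}\label{eq:woodbury}
 R_k=B_k^{-1}-B_k^{-1}V_k(V_k^*B_k^{-1}V_k-tI)^{-1}V_k^*B_k^{-1}.
\end{equation}
Hence $D_k(z_{k+1})$ is the Schur complement of $V_k^*B_k^{-1}V_k-tI$ in $V_{k+1}^*B_k^{-1}V_{k+1}-tI$. In case (A) these complements are positive and the barrier decreases. Induction gives $V_k^*B_k^{-1}V_k\succ tI$ for all $k$. Since $B_s\succeq\frac12I$, we obtain $V_X^*V_X\succ\frac t2I$.

In case (C) the complements are negative and the barrier increases. Induction gives $V_k^*B_k^{-1}V_k\prec tI$, so $\|V_X\|^2\le t\|B_s\|$.
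\end{proof}

\begin{theorem}\label{thm:law}
Let $\kappa\to\infty$, $s/\kappa^2\to\alpha\in(0,\infty)$, and $s\delta^3\to0$; the value $\delta=0$ is allowed. Under $\Prob_{s,\delta}$, the empirical spectral distribution of $V_X^*V_X$ converges weakly in probability to the probability measure $\nu$ determined by
\begin{equation}\label{eq:stieltjes}
 \int\frac{d\nu(\xi)}{\xi+\tau}=\frac1m\int\rho\,\tr W_\tau,\qquad\tau>0.
\end{equation}
Moreover, $\nu(\{0\})=\df(\alpha/\gamma)$. In particular, $\sigma_{\min}(\Phi_X)\to0$ in probability if $\alpha>\alpha_*$, and $\sigma_{\min}(\cT_X)\to0$ in probability if $\alpha>\frac23\alpha_*$.
\end{theorem}

\begin{proof}
By \eqref{eq:theta}, $\|\rho_k-\rho\|_{L^1}\le2(\theta-1)\to0$. The cloud can therefore be coupled to independent points so that the expected number of disagreements is $o(s)$. By interlacing, changing or deleting $o(s)$ points does not affect the limit. We may thus assume that $\delta=\kappa^{-5/6}$ and $\theta s\le\alpha\kappa^2$.

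Fix $\tau>0$ and a small $\eta>0$. Apply case (B) of Proposition~\ref{prop:martingale} to the first $s-1$ points. On its event, $D_k^{-1}=W_\tau+O(\eta)$ on $\Omega_k$. The identity
\[
 B_{s-1}-I=\int a_z\Bigl(\alpha\kappa^2\rho W_\tau-\sum_{k<s-1}\rho_kD_k^{-1}\Bigr)a_z^*\,dz
\]
then gives $\|B_{s-1}-I\|_1\le C\eta\kappa^2$ for large $\kappa$. Put $R'=(I+\tau^{-1}V_{s-1}V_{s-1}^*)^{-1}$. Since $\|R'\|\le1$ and $\|R_{s-1}\|\le2$, the resolvent identity gives $\|R'-R_{s-1}\|_1\le C\eta\kappa^2$. By \eqref{eq:extension},
\[
 \E_{s-1}\|a_{x_s}^*(R'-R_{s-1})a_{x_s}\|\le C\eta.
\]

The last diagonal block of $(V_X^*V_X+\tau I)^{-1}$ is $(\tau I+a_{x_s}^*R'a_{x_s})^{-1}$, and its norm is at most $1/\tau$. Since $\eta$ is arbitrary, its difference from $W_\tau(x_s)$ tends to zero in mean. By exchangeability, every diagonal block has the same mean error. The coupling and the law of large numbers now show that $(ms)^{-1}\tr(V_X^*V_X+\tau I)^{-1}$ converges in probability to the right side of \eqref{eq:stieltjes}.

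The spectral distributions have mean at most one and are therefore tight. Weak convergence follows. Multiplying \eqref{eq:stieltjes} by $\tau$ and using \eqref{eq:atom} gives the mass at zero.
\end{proof}

\begin{corollary}\label{cor:gauss}
Let $x_1,\ldots,x_s$ be independent standard Gaussian points in $\R^3$, and let $s/\kappa^2\to\alpha\in(0,\infty)$. The matrix $[\sinc(\kappa|x_j-x_k|)]$ has a limiting spectral law in probability. Its mass at zero is $\max_{r\ge0}\bigl(\Prob(|x_1|\le r)-r^2/\alpha\bigr)$, which is positive exactly when
\[
 \alpha>\min_{r>0}\frac{r^2}{\Prob(|x_1|\le r)}\approx4.67.
\]
\end{corollary}

\begin{proof}
Keep the points in $\Ball_{r_0}$, rescale, and apply Theorem~\ref{thm:law} and Corollary~\ref{cor:radial}. By interlacing, the deletion changes the spectral distribution function uniformly by at most the deleted fraction. The limiting distribution functions therefore converge uniformly as $r_0\to\infty$, and so do their jumps at zero.
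\end{proof}

\begin{remark}[Dimension counts]\label{rem:count}
Fix $\eps>0$. For $|x|\le1$, Chebyshev approximation places $\varphi_x$ uniformly within $Ce^{-c\kappa}$ of a polynomial in $\omega$ of degree $K=\lceil(1+\eps)\kappa\rceil$. Such polynomials span a space of dimension $(K+1)^2$ on the sphere and $2K+1$ on a circle. The tangential parts of vector polynomials span at most $3(K+1)^2-K^2$ dimensions, since $P_\omega\omega=0$. This proves the last column of Table~\ref{tab:scales}.
\end{remark}

\begin{remark}[Exceptional clouds exist]\label{rem:lattice}
Let $X=h\mathbb Z^3\cap\Ball_1$, where $h\asymp\kappa^{-1/2-\eps}$, $0<\eps<1/6$, and $(\kappa h/2\pi)^2\in\mathbb Z+\frac12$. Every point of the reciprocal lattice is at distance at least $c/(\kappa h^2)\asymp\kappa^{2\eps}$ from $\kappa\Sph$. Apply Poisson summation to coefficients sampled from a smooth bump supported in $\Ball_1$. It shows that $\sigma_{\min}(\Phi_X)$ decays faster than every power of $\kappa$, although $s\asymp\kappa^{3/2+3\eps}=o(\kappa^2)$. Thus Theorem~\ref{thm:frame} cannot hold for all separated clouds.
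\end{remark}

\section{Stable recovery and its limit}\label{sec:recovery}

\subsection{Generator ESPRIT}
Let $Q=\Phi_XS$ be an orthonormal basis of $U_X$. Consider a perturbed frame $\widehat Q=Q+\mathsf E$ with $C^1$ columns, and put $\widehat\Psi=\kappa^{-1}\cB_{\widehat Q}^\dagger\cL\widehat Q$. All function norms are taken on $\Gamma$.

\begin{theorem}\label{thm:esprit}
\textup{(i)} Let $\alpha<\frac23\alpha_*$ and $q>0$. For suitable constants in \eqref{eq:regime}, the following holds with probability at least $1-\kappa^{-q}$. The singular values of $\cB_Q$ lie in $[c,1]$. If $\|\mathsf E\|+\kappa^{-1}\|\cL\mathsf E\|\le\eps\le c/2$, then
\[
 \|\widehat\Psi-\Psi\|\le C\eps,
\]
and for each unit vector $v$, every eigenvalue of $\sum_rv_r\widehat\Psi_r$ is within $C\eps$ of some $v\cdot x_j$.

\textup{(ii)} Let $s/\kappa^2\to\alpha\in(\frac23\alpha_*,\alpha_*)$ and $s\delta^3\to0$, with $\kappa\delta$ above a sufficiently large constant. Then $\sigma_{\min}(\cB_Q)\to0$ in probability.
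\end{theorem}

\begin{proof}
We have $|\omega\times b|=|P_\omega b|$, and the singular values of $S$ are the reciprocals of those of $\Phi_X$. Therefore $\|\cB_Q\|\le1$ and
\[
 \frac{\sigma_{\min}(\cT_X)}{\sigma_{\max}(\Phi_X)}\le\sigma_{\min}(\cB_Q)
 \le\frac{\sigma_{\min}(\cT_X)}{\sigma_{\min}(\Phi_X)}.
\]
Theorems~\ref{thm:frame} and \ref{thm:law} give both assertions about $\cB_Q$. In case (i), also $\|\Psi\|\le\|S\|\|S^{-1}\|\le C$. As in \cite[Section 7]{F}, \eqref{eq:generator} implies
\[
 \widehat\Psi-\Psi=\cB_{\widehat Q}^\dagger(\kappa^{-1}\cL\mathsf E-\cB_{\mathsf E}\Psi),
 \qquad\|\cB_{\mathsf E}\|\le\|\mathsf E\|.
\]
This proves the matrix bound. The eigenvalue bound follows from the Bauer--Fike theorem.
\end{proof}

At full aperture, Remark~\ref{rem:count} shows that truncation at harmonic degree $K=\lceil2\kappa\rceil$ changes $\cB_Q$ by an exponentially small amount. In case (i), the guarded block of \cite[Section 6]{F} is therefore uniformly conditioned at this cutoff, which is of order $\sqrt s$ when $s\asymp\kappa^2$.

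\subsection{MUSIC attains the capacity}
Write $E_\infty(\widehat X,X)=\min_\pi\max_j|\widehat x_j-x_{\pi(j)}|$ for the bottleneck distance, and $P_U$ for the orthogonal projector onto $U$.

\begin{theorem}\label{thm:music}
Let $\alpha<\alpha_*$ and $q>0$. For suitable constants in \eqref{eq:regime}, with probability at least $1-\kappa^{-q}$,
\begin{equation}\label{eq:gap}
 \dist(\varphi_y,U_X)\ge c\min\{1,\kappa\dist(y,X)\}\qquad\text{for all }y\in\Ball_1.
\end{equation}
On this event, let $\widehat U$ be any subspace with $\|P_{\widehat U}-P_{U_X}\|\le\eps<c/2$. Then every maximal $2/\kappa$-separated subset $\widehat X$ of $\{y\in\Ball_1:\dist(\varphi_y,\widehat U)\le\eps\}$ has exactly $s$ points, and
\[
 E_\infty(\widehat X,X)\le\frac{2\eps}{c\kappa}.
\]
\end{theorem}

\begin{proof}
We begin with two atoms. Put $r=\min\{1,\kappa|x-y|\}$. Then
\begin{equation}\label{eq:two}
 \dist(\varphi_y,\C\varphi_x)\ge c_\Gamma r.
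\end{equation}
Indeed, for $v\ne0$ neither $e^{i\omega\cdot v}$ nor $\omega\cdot v$ is almost everywhere constant on $\Gamma$, and $\int_\Gamma e^{i\omega\cdot v}d\mu\to0$ as $|v|\to\infty$. Compactness gives \eqref{eq:two}.

Hence each $f$ in the span of $\varphi_x$ and $\varphi_y$ has the form $b_1\varphi_x+b_2(\varphi_y-\varphi_x)/r$ with $|b_1|+|b_2|\le C\|f\|$. Choose a smooth radial function $\chi$ supported in $\Ball_1$ with $\int\chi(u)\sinc|u|\,du=1$. Then $\varphi_x=\int\kappa^3\chi(\kappa(u-x))\varphi_u\,du$. It follows that
\begin{equation}\label{eq:average}
 f=\int g(u)\varphi_u\,du,\qquad\|g\|_{L^1}\le C\|f\|,
\end{equation}
where $g$ is supported within $1/\kappa$ of $\{x,y\}$ and $C$ depends only on $\Gamma$.

Let $L_0$ be supplied by case (A) of Proposition~\ref{prop:martingale}, for some $\alpha'\in(\alpha,\alpha_*)$, a small $\eta$, and the exponent $q+4$. Take $L=10L_0$. For each $p$ in a $1/\kappa$-net of $\Ball_1$, form $X^p$ by omitting the target, if any, within $4L_0/\kappa$ of $p$. At most one target is omitted, and $X^p$ is $(\alpha',L_0)$-admissible. With the stated probability, the proposition holds for all $O(\kappa^3)$ sequences $X^p$.

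Given $y$, choose $p$ within $1/\kappa$ of it, and let $x$ be the omitted target. For the sequence $X^p$, the $1/\kappa$-neighborhoods of $x$ and $y$ lie in $\Omega_s$. By \eqref{eq:average} and part (ii) of the proposition, every $f$ in the span of $\varphi_x$ and $\varphi_y$ satisfies
\[
 \langle f,R_sf\rangle\ge(\|B_0\|^{-1}-C\eta)\|f\|^2\ge c\|f\|^2.
\]
On the other hand, $V_s^*B_s^{-1}V_s\succ tI$ as in the proof of Theorem~\ref{thm:frame}. Replacing $t$ by zero increases the right side of \eqref{eq:woodbury}, so
\[
 \langle f,R_sf\rangle\le\min_b\|B_s^{-1/2}(f-V_sb)\|^2\le2\dist(f,U_{X^p})^2.
\]
Minimize over $f\in\varphi_y+\C\varphi_x$ and use \eqref{eq:two}. This proves \eqref{eq:gap}. If no target was omitted, take $f=\varphi_y$.

The distances from $\varphi_y$ to $U_X$ and to $\widehat U$ differ by at most $\eps$. The sublevel set therefore contains $X$. By \eqref{eq:gap}, each of its points lies within $2\eps/(c\kappa)<1/\kappa$ of $X$. Since $\delta_X\ge10/\kappa$, a maximal $2/\kappa$-separated subset contains exactly one point near each target.
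\end{proof}

\subsection{Instability above the capacity}
Suppose that the data are $s$ snapshots
\begin{equation}\label{eq:snapshots}
 \mathcal Y=\Phi_X\mathsf A+\mathsf E,\qquad
 1\le\sigma_{\min}(\mathsf A)\le\sigma_{\max}(\mathsf A)\le M,\qquad\|\mathsf E\|\le\eps,
\end{equation}
with $\mathsf A\in\C^{s\times s}$ unknown. An estimator \emph{resolves $X$ at level $(M,\eps)$} if its output is within $\delta/3$ of $X$ in bottleneck distance for all data of the form \eqref{eq:snapshots}.

Below the capacity, Theorem~\ref{thm:frame} shows that $\Range\mathcal Y$ has subspace error $O(\eps)$. By Theorem~\ref{thm:music}, MUSIC then resolves the cloud with high probability, for a fixed $\eps>0$ and every $M$. Above the capacity, no method does so.

\begin{theorem}\label{thm:converse}
Let $s/\kappa^2\to\alpha\in(\alpha_*,\infty)$, $\delta>0$, and $s\delta^3\to0$. There are a constant $M$ and numbers $\eps_\kappa\to0$ such that any measurable set $\mathcal S$ of clouds that one estimator resolves at level $(M,\eps_\kappa)$ satisfies $\Prob_{s,\delta}(\mathcal S)=o(1)$, uniformly in the estimator.
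\end{theorem}

\begin{proof}
By Theorem~\ref{thm:law}, there are $\eps'_\kappa\to0$ such that, with probability tending to one, the spectral projector $\Pi$ of $\Phi_X^*\Phi_X$ on $[0,(\eps'_\kappa)^2]$ has trace at least $s\,\df(\alpha)/2$. Put $M_0=(2/\df(\alpha))^{1/2}$. Call $x_j$ \emph{hidden} if some $v\in\C^s$ satisfies
\[
 v_j=1,\qquad|v|\le M_0,\qquad\|\Phi_Xv\|\le M_0\eps'_\kappa.
\]
If $\Pi_{jj}\ge\df(\alpha)/2$, then $v=\Pi e_j/\Pi_{jj}$ has these properties. Thus some target is hidden with probability tending to one.

Suppose that $X,X'\in\mathcal S$ are $\delta$-separated and differ only in the $j$th point. Suppose also that this point is hidden in both, with vectors $v$ and $v'$. Define
\[
 \mathsf A=(1+M_0)\bigl(I+(v-e_j)e_j^*\bigr),
\]
and define $\mathsf A'$ likewise. The matrix $(v-e_j)e_j^*$ has square zero and norm at most $M_0$. Hence $\mathsf A$ and $\mathsf A'$ have singular values in $[1,M]$, where $M=(1+M_0)^2$. The operators $\Phi_X\mathsf A$ and $\Phi_{X'}\mathsf A'$ differ only in column $j$, by at most $\eps_\kappa:=2M_0(1+M_0)\eps'_\kappa$. The two clouds can therefore produce the same data, so $E_\infty(X,X')\le2\delta/3$. Separation forces $|x_j-x_j'|<\delta$.

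Given the other points, the event that $X\in\mathcal S$ and $x_j$ is hidden thus confines $x_j$ to a ball of radius $\delta$. By \eqref{eq:theta}, its probability is at most $C\delta^3$. Summing over $j$ gives $\Prob_{s,\delta}(\mathcal S)\le Cs\delta^3+o(1)$.
\end{proof}

\section{Conclusion and prospects}\label{sec:outlook}

For random separated clouds, the single geometric constant $\alpha_*$ governs the frame bounds, the condensation of eigenvalues, and stable recovery from snapshots. MUSIC attains this capacity. The generator system attains two thirds of it, and a circle restriction supports only $O(\kappa)$ targets. This ordering agrees with the experiments of \cite{F}, in which the generator method succeeds at lower wavenumbers than paired circles.

Several questions are not settled here. The constants are not explicit, and we give no conditioning bound at the critical ratios. For arbitrary clouds, the optimal separation exponent still lies between $1/3$ and $2/3$ \cite{FN}. Finally, Theorem~\ref{thm:converse} concerns noisy snapshots. It does not exclude recovery above the capacity from a subspace that has been supplied accurately by other means.

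\appendix

\section{Proof of the high-frequency lemma}\label{app:symbol}

\begin{proof}[Proof of Lemma~\ref{lem:symbol}]
We first show that, as $\kappa\to\infty$,
\begin{equation}\label{eq:symbol}
 \|\Op(F)(\varphi_y\psi)-\varphi_yY_F(y,\cdot)\psi\|\longrightarrow0,
\end{equation}
uniformly for $y\in\Ball_2$ and for $\psi$ in a compact subset of $L^2$. The operators involved are uniformly bounded, and $1_\Gamma\Theta$ enters only as a multiplier on either side. It therefore suffices to treat one scalar entry $f$ of $F$, the full sphere, and a fixed smooth $\psi$.

Put $f_y=f(\cdot+y)$ and $\check f(\xi)=\int f(x)e^{i\xi\cdot x}dx$. Then $\Op(f)(\varphi_y\psi)=\varphi_y\Op(f_y)\psi$, and
\[
 \Op(f_y)\psi(\omega)=\kappa^2\int_{\Sph}\check f_y\bigl(\kappa(\omega-\omega')\bigr)\psi(\omega')\,d\mu(\omega').
\]
If $f$ is smooth and supported in $\Ball_2$, the functions $\check f_y$ form a bounded set of Schwartz functions. Rescaling about $\omega$ shows that the integral converges, uniformly in $\omega$ and $y$, to
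\[
 \frac{\psi(\omega)}{4\pi}\int_{\omega^\perp}\check f_y(\xi)\,d\xi
 =\pi\psi(\omega)\int_\R f(y+r\omega)\,dr.
\]
This is \eqref{eq:symbol} for smooth $f$.

Stationary phase gives $|\langle\varphi_x,\psi\rangle|\le C_\psi/(\kappa|x|)$. Let $h$ be bounded and supported in $\Ball_2$. The dual of the first estimate in \eqref{eq:extension}, together with \eqref{eq:duality}, gives
\[
 \|\Op(h_y)\psi\|^2+\|\cI h(y,\cdot)\|_{L^2(\mu)}^2
 \le C_\psi\int\frac{|h_y(x)|^2}{|x|^2}\,dx\le C_\psi\|h\|_{L^8}^2.
\]
Approximation of $f$ in $L^8$ by smooth functions proves \eqref{eq:symbol} in general. The same approximation shows that $y\mapsto Y_F(y,\cdot)$ is continuous into $L^2$.

Consequently, the functions $\psi_y=(I+Y_F(y,\cdot))^{-1}\Theta b$, with $y\in\Ball_2$ and $|b|\le1$, form a compact set. By \eqref{eq:symbol}, $B(\varphi_y\psi_y)=a_yb+o(1)$. Since $\|B^{-1}\|\le1$,
\[
 a_x^*B^{-1}a_y=\int_\Gamma e^{i\kappa\omega\cdot(y-x)}\,
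 \Theta\bigl(I+Y_F(y,\omega)\bigr)^{-1}\Theta\,d\mu+o(1),
\]
uniformly in $x$ and $y$. For $x=y$ the integral is $K_F(x)$. As $\kappa|x-y|\to\infty$, such integrals tend to zero for each smooth amplitude, and hence uniformly on compact sets of amplitudes in $L^2$. This proves both assertions.
\end{proof}

\end{document}
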